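\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\res}{\operatorname{res}}
\newcommand{\IS}{\mathcal{I}}

\begin{document}
\title{A nearly optimal inertial algorithm for constrained strongly pseudomonotone
variational inequalities with a potential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study variational inequalities on a closed convex subset $C$ of a Hilbert space whose operator is
the gradient of a function $h$, is $L$-Lipschitz, and is strongly pseudomonotone on $C$ with modulus
$\gamma$. The function $h$ need not be convex. Let $\kappa=L/\gamma$ be large. We show that the number
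of evaluations of $h$ and $\nabla h$ needed to reduce the distance to the solution by a factor
$\varepsilon<1/2$ is $\kappa^{3/4}\ln(1/\varepsilon)$, up to powers of $\ln\kappa$, in the worst case
over all dimensions and feasible sets. The upper bound is attained by a deterministic inertial
algorithm that uses line searches and projections onto intersections of $C$ with balls. At the price
of further logarithmic factors, it can be run without knowing $L$ or $\gamma$. The lower bound holds
for all randomized methods, on a high-dimensional polyhedral cone that is known to the method.
Acceleration is therefore possible on this class, but the order $\sqrt\kappa$ of the convex case is not.
\end{abstract}

\section{Introduction}\label{intro}
An equilibrium problem \cite{BO1994,MO1992} asks for a point $x^*$ of a convex set $C$ such that
$f(x^*,y)\ge0$ for all $y\in C$. The choice $f(x,y)=\ip{Ax}{y-x}$ gives the variational inequality for
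an operator $A$. Strong pseudomonotonicity on $C$ is a standard assumption for both problems. It does
not imply monotonicity, but for a Lipschitz operator it guarantees a unique solution and the linear
convergence of projection methods \cite{KV2014,KVK2016}.

Hieu \cite{H2019} combined the one-step regularized method for this class with the inertial
extrapolation of \cite{AA2001}. He proved strong convergence for diminishing stepsizes, which require
neither the modulus $\gamma$ nor the Lipschitz-type constant $L$, and linear convergence when these
constants are known. His contraction factor becomes worse as the inertial parameter grows, while his
experiments show the opposite. His last remark notes this conflict and proposes to look for an analysis
that optimizes the rate. This leads to the question studied here. How much can be gained under strong
pseudomonotonicity, by inertia or by any other means?

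Put $\kappa=L/\gamma$. For general operators, deterministic methods need order
$\kappa\ln(1/\varepsilon)$ evaluations even in the strongly monotone case \cite{ZHZ2022}. A better
order requires more structure, and the classical structure is a potential, $A=\nabla h$. (The
Nash--Cournot test problem of \cite{H2019} reduces to a variational inequality of this kind.) If
$\nabla h$ is strongly monotone, inertia lowers the order to $\sqrt\kappa$, with or without
constraints, and this is optimal \cite{NY1983,N2004}.

Strongly pseudomonotone gradients arise from strongly quasiconvex functions. Standard examples, such as
ratios of quadratic functions, are known to have this property on a suitable set only \cite{LMV2024}.
Linear convergence of gradient, heavy ball and Nesterov-type methods for such functions is proved in
\cite{HLMV2025,KL2025,LMV2024}, and constrained subgradient methods are studied in \cite{KhL2026}. We
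know of no published bound for the constrained class with an exponent of $\kappa$ below $1$, and of no
lower bound beyond the convex one. Neighbouring classes show both extremes. Quasar-convex functions
admit acceleration \cite{HSS2020}, and constraints cost only logarithmic factors there \cite{MR2025}.
Under the Polyak--{\L}ojasiewicz inequality no acceleration is possible \cite{YFL2023}.

In this paper we show that, for gradients that are strongly pseudomonotone on the feasible set, the
exponent is $3/4$. Theorem~\ref{theo1} gives a deterministic inertial algorithm that reduces the
distance to the solution by a factor $\varepsilon$ with
\[
O\big(\kappa^{3/4}\ln^6(2\kappa)\,\ln(2\kappa/\varepsilon)\big)
\]
evaluations of $h$ and $\nabla h$, on any closed convex set. Theorem~\ref{theo2} keeps linear
convergence and the exponent $3/4$ when $L$ and $\gamma$ are unknown. Theorem~\ref{theo3} shows that,
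for large $\kappa$, every deterministic or randomized method needs order
$\kappa^{3/4}\ln(1/\varepsilon)$ evaluations on a certain polyhedral cone of very high dimension. Our
algorithm selects its extrapolation by a search and uses values of $h$. We make no claim about the
iteration of \cite{H2019} with a fixed inertial parameter, or about general bifunctions.

Several tools come from earlier work. Coupling a descent sequence to a second sequence by a line search
is the technique of \cite{HSS2020,NGGD2021}, and Lemma~\ref{step} is a variant of the search on an
inexact Moreau envelope in \cite{MR2025}. Our certificates resemble Haugazeau's outer approximations
\cite{BC2011} and are updated like Nesterov's estimate sequences \cite{N2004}. An alternative between
accelerated progress and a decrease of the objective is also used in \cite{CDHS2017}. The lower bound
follows the scheme of randomly hidden chains \cite{CDHS2020,NY1983,WS2017}, and Lemma~\ref{smooth} is
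related to the results of Debreu and Koopmans on quasiconvex sums \cite{DK1982}. There are two new
ingredients. The first is a procedure that turns a decrease of $h$ into certified distance from an
anchor point. The second is a chain of window averages whose slope is small on ordered vectors.

Sect.~\ref{pre} fixes the assumptions and the cost model. Sect.~\ref{main} presents the algorithm and
its main estimate. Sects.~\ref{known} and~\ref{unknown} give its complexity with and without prior
constants. Sect.~\ref{lower} proves the lower bound.

\section{Preliminaries}\label{pre}
Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with projection $P_C$ and normal
cone $N_C$. We consider the problem
\begin{equation}\tag{VIP}
\text{find } x^*\in C \text{ such that } \ip{\nabla h(x^*)}{y-x^*}\ge0,\quad\forall y\in C,
\end{equation}
under the following assumptions.

\medskip\noindent
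(A1) $h:H\to\R$ is differentiable and $\nabla h$ is $L$-Lipschitz on $H$.

\medskip\noindent
(A2) $\nabla h$ is strongly pseudomonotone on $C$ with modulus $\gamma\in(0,L]$, that is,
\[
\ip{\nabla h(x)}{y-x}\ge0\ \Longrightarrow\ \ip{\nabla h(y)}{y-x}\ge\gamma\|x-y\|^2,\qquad\forall x,y\in C.
\]
The condition $\gamma\le L$ can always be met by enlarging $L$. Problem (VIP) then has a unique solution
$x^*$ \cite{KVK2016}.

A \emph{call} at $x\in H$ returns $h(x)$ and $\nabla h(x)$. A method knows $C$ and a starting point
$x_0\in C$, and its cost is the number of calls. Our algorithms make calls only at points of $C$, and use
$O(1)$ projections per call, onto $C$ or onto its intersection with a ball. The lower bound allows calls
anywhere in $H$ and arbitrary computations with $C$. All constants in $O(\cdot)$ are absolute. For
$\lambda>0$ put $\res_\lambda(x)=\|x-P_C(x-\lambda\nabla h(x))\|$. The next two lemmas collect standard facts.

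\begin{lemma}\label{facts}
Assume {\rm(A1)} and {\rm(A2)}, and let $x,p\in C$.

\noindent{\rm(i)} $\ip{\xi}{x-x^*}\ge\gamma\|x-x^*\|^2$ for all $\xi\in\nabla h(x)+N_C(x)$, and $h$ is
nondecreasing along the segment from $x^*$ to $x$.

\noindent{\rm(ii)} If $h(p)\le h(x)$, then $\ip{\nabla h(x)}{x-p}\ge0$.

\noindent{\rm(iii)} $\dfrac{\res_\lambda(x)}{2+\lambda L}\le\|x-x^*\|\le
\Big(1+\dfrac{1+\lambda L}{\lambda\gamma}\Big)\res_\lambda(x)$.
\end{lemma}
\begin{proof}
(i) Apply (A2) to $x^*$ and to each point of the segment. A normal vector adds a nonnegative term.

(ii) If $\ip{\nabla h(x)}{p-x}>0$, then by (A2) the derivative of $h$ along the segment from $x$ to $p$
is positive, so $h(p)>h(x)$.

(iii) Let $x^+=P_C(x-\lambda\nabla h(x))$. The map $x\mapsto x-x^+$ is $(2+\lambda L)$-Lipschitz and
vanishes at $x^*$, which gives the first inequality. For the second, apply (i) at $x^+$ to
$\xi=(x-x^+)/\lambda+\nabla h(x^+)-\nabla h(x)$. This gives
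$\gamma\|x^+-x^*\|\le(1/\lambda+L)\res_\lambda(x)$.
\end{proof}

\begin{lemma}\label{converse}
The implication in {\rm(A2)} holds if
\begin{equation}\label{sq}
h(x')\le h(x)\ \Longrightarrow\ \ip{\nabla h(x)}{x-x'}\ge\gamma\|x-x'\|^2,\qquad\forall x,x'\in C.
\end{equation}
\end{lemma}
\begin{proof}
Let $y\ne x$ and $\ip{\nabla h(x)}{y-x}\ge0$. By \eqref{sq}, $h(y)\le h(x)$ is impossible. Hence
$h(x)<h(y)$, and \eqref{sq} applies at $y$.
\end{proof}

\section{Anchored inertial regularized algorithm}\label{main}
In this section the problem is normalized. The feasible set is called $D$ and has diameter at most $1$,
and (A1), (A2) hold with $L=1$ and $\gamma=1/\kappa$. Fix an integer $T\ge4$ and put
\begin{equation}\label{par}
\eta=T^{-2},\qquad\tau=T^{-4},\qquad\delta=\frac{\tau}{80T},\qquad K=\lceil11\ln T\rceil.
\end{equation}
The basic operation extrapolates from the current point $y$ towards a second point $z$, which stores
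the momentum, and then takes regularized steps.

\begin{lemma}\label{step}
Let $F:H\to\R$ have an $\ell$-Lipschitz gradient, $\ell\ge1$, and let $y,z\in D$. With
$O(\ln^2(\ell/\delta))$ evaluations of $F,\nabla F$ at points of $D$ and projections onto $D$, one can
compute $x\in D$ and $\xi\in\nabla F(x)+N_D(x)$ such that
\begin{equation}\label{stepineq}
F(x)\le F(y)-\frac{\|\xi\|^2}{4\ell}+\delta,\qquad\ip{\xi}{z-x}\ge-\delta,\qquad\|\xi\|\le3\ell.
\end{equation}
\end{lemma}
\begin{proof}
Dividing $F$ and $\delta$ by $\ell$, we may take $\ell=1$. Let $n=\lceil3/\delta\rceil$, $e=n^{-2}$ and
$k=\lceil\log_2(1/e)\rceil$. For $v\in D$ set $u_0=v$ and $u_{i+1}=P_D(v-\frac12\nabla F(u_i))$. This
iteration contracts by the factor $\frac12$, so $\|u_{k+1}-u_k\|\le e$. Put
\[
x(v)=u_{k+1},\qquad\xi(v)=2(v-u_{k+1})+\nabla F(u_{k+1})-\nabla F(u_k).
\]
Then $\xi(v)\in\nabla F(x(v))+N_D(x(v))$ and $\|\xi(v)-2(v-x(v))\|\le e$. The function
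$G_v=F+\|\cdot-v\|^2$ is convex and $\operatorname{diam}D\le1$. Hence $m(v):=G_v(x(v))\le G_v(p)+e$ for
all $p\in D$. In particular $m(y)\le F(y)+e$, and for $v,v'\in D$,
\begin{equation}\label{semi}
m(v')\le G_{v'}(x(v))+e=m(v)+2\ip{v-x(v)}{v'-v}+\|v'-v\|^2+e.
\end{equation}
Let $v_i=y+\frac in(z-y)$. If $m(v_n)\le m(v_0)$, take $v=v_n=z$. Otherwise bisection finds $i$ with
$m(v_i)\le m(v_0)<m(v_{i+1})$, and we take $v=v_i$. Put $x=x(v)$ and $\xi=\xi(v)$. In both cases
$2\ip{v-x}{z-v}\ge-2/n$, by \eqref{semi} in the second case. Therefore
\[
\ip{\xi}{z-x}\ge2\ip{v-x}{z-v}+2\|v-x\|^2-e\ge-3/n\ge-\delta.
\]
Finally $\|\xi\|\le2\|x-v\|+e\le3$ and $\|\xi\|^2\le4\|x-v\|^2+5e$, so that
$F(x)=m(v)-\|x-v\|^2\le F(y)-\frac14\|\xi\|^2+3e$.
\end{proof}

We write $(x,\xi)=\IS(F,\ell,y,z)$ and call this an \emph{inertial step}. Steps with small $\xi$ will
bring the momentum point closer to $x^*$. Steps with large $\xi$ only decrease $h$, and the difficulty is
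to bound their number. We do so by following the distance from a fixed point to the sublevel sets of $h$.

An \emph{anchor} is a point $a$ produced by an inertial step with $F=h$ and $\ell=1$. Since
$\|\xi\|\le3$, it satisfies
\begin{equation}\label{anchor}
h(p)\ge h(a)+\ip{\xi}{p-a}-\tfrac12\|p-a\|^2\ge h(a)-4\|p-a\|,\qquad\forall p\in D.
\end{equation}
Put $D_a=(1-\eta)D+\eta a\subset D$. A pair $(z,r)\in D\times[0,\infty)$ is a \emph{certificate for the
level $t$} if
\begin{equation}\label{cert}
\|z-p\|^2+r\le\|p-a\|^2\qquad\text{for all }p\in D_a\text{ with }h(p)\le t.
\end{equation}
The pair $(a,0)$ is a certificate for every level. The next procedure increases $r$ whenever a point
sufficiently far below the level $t$ is known. It uses the function
$\chi(s)=\frac12\ln(1+\max\{s,0\}^2)$.

\begin{algorithm}[Improvement of a certificate]\label{alg1}\

\noindent\textbf{Initialization:} Take an anchor $a$, a level $t\le h(a)$, a certificate $(z,r)$ for $t$
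with $r\le1$, and $y\in D$ with $h(y)\le t-4K\tau$. Put $\bar r=\max\{r,\tau^2\}$, $d=\eta\bar r$,
$b=\tau$ and $w=y$.

\noindent\textbf{Step 1} (new round). Set $(z',r')=(z,r)$, $\lambda=d/(bT)$, $\ell=10b/(\eta d)$ and
\[
s(x)=\frac{\|x-a\|^2-r-2d}{d},\qquad F(x)=h(x)+b\chi(s(x)),\qquad\sigma(x)=\frac{2b}{d}\chi'(s(x)).
\]
\textbf{Step 2.} Compute $(x,\xi)=\IS(F,\ell,w,z')$. If $F(x)<F(w)$, set $w:=x$. If
$\lambda\|\xi\|^2\le b$, call the step \emph{short} and set
\[
z':=P_D\left(\frac{z'-\lambda\xi+\lambda\sigma(x)x}{1+\lambda\sigma(x)}\right),\qquad r':=r'+\frac d{4T}.
\]
\textbf{Step 3.} If $r'=r+d$, return $(y',z',r')$, where $y'$ has the least value of $h$ among $y$ and
all points $x$ from Step 2. Otherwise, if $h(w)\le t-8Kb$, double $b$ and go to Step 1. Otherwise go to
Step 2.
\end{algorithm}

The following lemma is the main estimate.

\begin{lemma}\label{raise}
Algorithm~\ref{alg1} stops after $O(K^4T)$ calls. Its output satisfies $h(y')\le h(y)$ and
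$r'=r+\eta\max\{r,\tau^2\}$, and $(z',r')$ is a certificate for the level $h(y')$.
\end{lemma}
\begin{proof}
\emph{Properties of $F$.} We have $\nabla F(x)=\nabla h(x)+\sigma(x)(x-a)$. For $s=s(x)>0$,
\[
\chi'(s)=\frac s{1+s^2}\le\frac12,\qquad|\chi''(s)|\le\frac1{1+s^2},\qquad
\|x-a\|^2=r+(2+s)d\le\frac{2d}{\eta}(1+s^2).
\]
Thus $0\le\sigma\le b/d$, and $x\mapsto\sigma(x)(x-a)$ is Lipschitz with constant
$b/d+8b/(\eta d)\le9b/(\eta d)$. Since $\eta d\le\tau\le b$, the gradient of $F$ is $\ell$-Lipschitz. On
$D$ we have $s(x)\le1/d\le T^{10}$, so $h\le F\le h+Kb$ there.

\emph{Number of calls.} Each round starts with $h(w)\le t-4Kb$. Throughout the round, therefore,
$F(w)\le t-3Kb$, and every point $x$ from Step 2 satisfies
\begin{equation}\label{low}
h(x)\le t-3Kb+\delta.
\end{equation}
A round has at most $4T$ short steps. By \eqref{stepineq}, every other step lowers $F(w)$ by at least
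\[
\frac b{4\ell\lambda}-\delta=\frac b{40T}-\delta\ge\frac b{80T}.
\]
After $400KT$ such steps we have $h(w)\le t-8Kb$. So a round has $O(KT)$ steps. By \eqref{anchor}, a
round can start only if $4Kb\le4$. Hence there are $O(K)$ rounds, and $\ell/\delta$ is bounded by a fixed
power of $T$. Each inertial step then costs $O(K^2)$ calls, and the total is $O(K^4T)$.

\emph{Short steps.} Consider a short step, and let $(z',r')$ be the pair before the update, so that
$r'<r+d$. Write $\sigma=\sigma(x)$, $s=s(x)$ and $\xi=\nabla h(x)+\sigma(x-a)+\nu$ with $\nu\in N_D(x)$.
We claim that
\begin{equation}\label{key}
\eta\ip{\nu}{x-a}+\frac\sigma2\big(\|x-a\|^2-r'\big)\ge b.
\end{equation}
Both terms are nonnegative, because $a\in D$ and because $\sigma>0$ only when $\|x-a\|^2>r+2d$. If
$s\ge1$, the second term is at least $bs(s+1)/(1+s^2)\ge b$.

Now let $s<1$, so that $\|x-a\|^2<(1+3\eta)\bar r\le2\bar r$. The point $\tilde x=x+2\eta(a-x)$ lies in
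$D_a$, and $\|\tilde x-a\|^2\le(1-2\eta)^2(1+3\eta)\bar r<\bar r$. It follows that
$h(\tilde x)\ge t-4\tau$, from \eqref{cert} if $\bar r=r$ and from \eqref{anchor} if $\bar r=\tau^2$. On
the other hand, (A1) gives $h(\tilde x)\le h(x)+2\eta\ip{\nabla h(x)}{a-x}+2\tau$. Together with
\eqref{low} and $\delta\le\tau\le b$, this yields
\[
\eta\ip{\nabla h(x)}{a-x}\ge\tfrac12(3K-7)b.
\]
Moreover $\eta\sigma\|x-a\|^2\le2b$, and, since the step is short,
$\eta\|\xi\|\|x-a\|\le\eta\sqrt{2\bar rb/\lambda}=b\sqrt{2/T}\le b$. Hence
\[
\eta\ip{\nu}{x-a}=\eta\ip{\xi}{x-a}+\eta\ip{\nabla h(x)}{a-x}-\eta\sigma\|x-a\|^2
\ge\tfrac12(3K-13)b\ge b,
\]
and \eqref{key} is proved.

\emph{The certificate.} Fix $p\in D_a$ with $h(p)\le h(y')$. We show by induction that
$\|z'-p\|^2+r'\le\|p-a\|^2$ during the last round. This holds at its start, since $h(y')\le t$. In a short
step, $\ip{\nabla h(x)}{x-p}\ge0$ by Lemma~\ref{facts}(ii). Also $\ip{\nu}{x-p}\ge\eta\ip{\nu}{x-a}$ by the
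definition of $D_a$. Using $2\ip{x-a}{x-p}=\|x-a\|^2-\|p-a\|^2+\|x-p\|^2$ and \eqref{key}, we obtain
\[
2\ip{\xi}{x-p}\ge2b+\sigma\big(r'-\|p-a\|^2+\|x-p\|^2\big).
\]
Combine this with $\ip{\xi}{z'-x}\ge-\delta$, with $\lambda\|\xi\|^2\le b$ and with the induction
hypothesis. The result is
\[
\|z'-\lambda\xi-p\|^2+\lambda\sigma\|x-p\|^2\le(1+\lambda\sigma)\big(\|p-a\|^2-r'\big)-\lambda(b-2\delta).
\]
Here $1+\lambda\sigma\le2$ and $\lambda(b-2\delta)\ge d/(2T)$. Divide by $1+\lambda\sigma$, and use the
convexity of $\|\cdot\|^2$ and the nonexpansiveness of $P_D$. This gives the required inequality for the
updated pair.
\end{proof}

\begin{algorithm}[Anchored inertial regularized algorithm]\label{alg2}\

\noindent\textbf{Initialization:} Choose $y=v\in D$ and take the parameters \eqref{par}.

\noindent\textbf{Step 1} (new anchor). Compute $(a,\xi)=\IS(h,1,y,y)$. Set $y:=a$, $t:=h(a)$ and
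$(z,r):=(a,0)$.

\noindent\textbf{Step 2.} Compute $(x,\xi)=\IS(h,1,y,v)$. If $h(x)<h(y)$, set $y:=x$. If
$T\|\xi\|^2\le\tau$, \emph{record} $x$ and set $v:=P_D(v-T\xi)$. If $T^3$ points have been recorded,
return their mean $\bar x$.

\noindent\textbf{Step 3.} If $h(y)\le t-4K\tau$, replace $(y,z,r)$ by the output of
Algorithm~\ref{alg1} and then set $t:=h(y)$. Go to Step 1 if $r>1$, and to Step 2 otherwise.
\end{algorithm}

By Lemma~\ref{raise} and induction, $(z,r)$ is a certificate for $t$, with $t\le h(a)$ and $r\le1$,
whenever Algorithm~\ref{alg1} is invoked.

\section{Anchored inertial algorithm with prior constants}\label{known}
\begin{lemma}\label{phase}
In the setting of Sect.~\ref{main}, Algorithm~\ref{alg2} stops after $O(K^6T^3)$ calls, and
$\|\bar x-x^*\|^2\le2\kappa T^{-4}$.
\end{lemma}
\begin{proof}
For a fixed anchor, $1/\eta$ runs of Algorithm~\ref{alg1} bring $r$ to $\tau^2$, and each further run
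multiplies $r$ by $1+\eta$. So there are $O(KT^2)$ runs per anchor.

Next we count the anchors. Let $\Delta=h(a)-h(x^*)$, which is at most $4$ by \eqref{anchor}. Suppose that
$a$ is replaced. Then Algorithm~\ref{alg1} has been run for $a$, so $\Delta\ge4K\tau$. Also $r>1$, so by
\eqref{cert} no $p\in D_a$ has $h(p)\le h(y)$. Put $\varphi(s)=h(x^*+s(a-x^*))-h(x^*)$ for $s\in[0,1]$.
This function is nondecreasing by Lemma~\ref{facts}(i), and $\varphi(s)+s^2/2$ is convex. Since
$x^*+\eta(a-x^*)\in D_a$, we get
\[
h(y)-h(x^*)<\varphi(\eta)\le\tfrac12\varphi(2\eta)+\tfrac12\eta^2\le\tfrac12\Delta+\tfrac12\tau.
\]
The gap of the next anchor is thus at most $\frac12\Delta+\frac12\tau+\delta\le\frac34\Delta$. Hence there
are $O(K)$ anchors and $O(K^2T^2)$ runs of Algorithm~\ref{alg1}. They cost $O(K^6T^3)$ calls.

If Step 2 does not record its point, it lowers $h(y)$ by at least $\tau/(4T)-\delta\ge\tau/(5T)$. This can
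happen at most $20KT$ times before $t$ is reset. So Step 2 is executed $T^3+O(K^3T^3)$ times, at $O(K^2)$
calls each. This proves the bound on the cost.

If $x$ is recorded and $v^+$ is the new value of $v$, then \eqref{stepineq} and Lemma~\ref{facts}(i) give
\[
\|v^+-x^*\|^2\le\|v-x^*\|^2-2T\ip{\xi}{v-x^*}+T\tau
\le\|v-x^*\|^2-\frac{2T}{\kappa}\|x-x^*\|^2+2T\delta+T\tau.
\]
Summing over the $T^3$ recorded points and using convexity, we obtain
$\kappa^{-1}\|\bar x-x^*\|^2\le\frac12T^{-4}+\delta+\frac12\tau\le2\tau$.
\end{proof}

We now return to the original problem and state the first main result.

\begin{theorem}\label{theo1}
Assume {\rm(A1)} and {\rm(A2)}, with $L$ and $\gamma$ known, and let $x_0\in C$. Restarts of
Algorithm~\ref{alg2} with $T=\lceil4\kappa^{1/4}\rceil$ generate points $x_k\in C$ with
\[
\|x_k-x^*\|\le9\kappa\,2^{-k}\|x_0-x^*\|,
\]
and each restart costs $O(\kappa^{3/4}\ln^6(2\kappa))$ calls. In particular, for $\varepsilon\in(0,1)$,
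the accuracy $\|x_k-x^*\|\le\varepsilon\|x_0-x^*\|$ is reached after
$O\big(\kappa^{3/4}\ln^6(2\kappa)\ln(2\kappa/\varepsilon)\big)$ calls.
\end{theorem}
\begin{proof}
Put $R_k=3\kappa\,2^{-k}\res_{1/L}(x_0)$. By Lemma~\ref{facts}(iii),
$\|x_0-x^*\|\le R_0\le9\kappa\|x_0-x^*\|$, and we may assume $R_0>0$. Suppose that $\|x_k-x^*\|\le R_k$.
The set $C_k=\{x\in C:\|x-x_k\|\le R_k\}$ contains $x^*$. The set $D=C_k/(2R_k)$ and the function
$u\mapsto h(2R_ku)/(4LR_k^2)$ form a normalized problem with solution $x^*/(2R_k)$. Apply
Algorithm~\ref{alg2} to it and set $x_{k+1}=2R_k\bar x$. Lemma~\ref{phase} gives
$\|x_{k+1}-x^*\|^2\le8\kappa T^{-4}R_k^2\le R_{k+1}^2$, at the stated cost.
\end{proof}

\section{Anchored inertial algorithm without prior constants}\label{unknown}
Diminishing stepsizes remove the need for $L$ and $\gamma$, but lose linear convergence \cite{H2019}. The
familiar device of running all dyadic guesses side by side keeps both linear convergence and the exponent.

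\begin{theorem}\label{theo2}
There is a deterministic method, which is given none of $L$, $\gamma$ and $\varepsilon$, with the following
property. Under {\rm(A1)} and {\rm(A2)}, for every $\varepsilon\in(0,1)$, its current output $\hat x$
satisfies $\|\hat x-x^*\|\le\varepsilon\|x_0-x^*\|$ once it has made
\[
O\Big((1+\ln^2L)(1+\ln^2\gamma)\,\kappa^{3/4}\ln^6(2\kappa)\,\ln\frac{\Gamma\kappa}{\varepsilon}\Big)
\]
calls, where $\Gamma=(2+L)\big(1+(1+L)/\gamma\big)$.
\end{theorem}
\begin{proof}
For all integers $i\ge j$, run a copy of the method of Theorem~\ref{theo1} with the guesses $2^i$ for $L$
and $2^j$ for $\gamma$. Each copy spends one more call to compute $\res_1$ at each of its points $x_k$. The
operations of a copy are well defined for any guess, although a restart may then never end.

Let the copy $(i,j)$ make one call at each positive integer time divisible by $(1+i^2)(1+j^2)$. Up to time
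$m$, all copies together make at most $m\big(\sum_{i\in\mathbb Z}(1+i^2)^{-1}\big)^2\le10m$ calls. The
output $\hat x$ is the point with the least residual found so far. By Lemma~\ref{facts}(iii),
$\|\hat x-x^*\|\le\Gamma\|x_k-x^*\|$ for every point $x_k$ already examined. It remains to apply
Theorem~\ref{theo1}, with accuracy $\varepsilon/\Gamma$, to the copy with $L\le2^i<2L$ and
$\gamma/2<2^j\le\gamma$.
\end{proof}

\section{Optimality of the exponent}\label{lower}
\begin{theorem}\label{theo3}
There are absolute constants $c_*,\kappa_*>0$ with the following property. Let $\kappa=L/\gamma\ge\kappa_*$
and let $n\ge0$ be an integer. Then there is a polyhedral cone $C$ in a Euclidean space $H$, both depending
only on $\kappa$ and $n$, such that for every randomized method that starts at $x_0=0$ and makes at most
$n$ calls, there is a function $h$ satisfying {\rm(A1)} and {\rm(A2)}, with $x^*\ne0$, for which the output
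$\hat x$ satisfies
\[
\|\hat x-x^*\|\ge\tfrac12\,40^{-\lfloor n/(c_*\kappa^{3/4})\rfloor}\|x_0-x^*\|
\]
with probability at least $9/10$. Consequently, for $\varepsilon<1/2$, a method that reaches relative
accuracy $\varepsilon$ with probability at least $1/2$ on all problems with these constants needs
$\Omega(\kappa^{3/4}\ln(1/\varepsilon))$ calls in the worst case.
\end{theorem}

The notation of this section is independent of Sects.~\ref{main}--\ref{unknown}.

\subsection{Smoothing the logarithm of a convex function}
A Moreau envelope of a quasiconvex function need not be quasiconvex. The next lemma gives a case in which
it is.

\begin{lemma}\label{smooth}
Let $Y$ be a compact convex subset of a Euclidean space $H$, let $\Phi:H\to(0,\infty)$ be convex, and let
$S>0$ and $0<\mu\le S^2$. Suppose that for all $y,y'\in Y$ and $\zeta\in\partial\Phi(y)/\Phi(y)$,
\begin{equation}\label{hyp}
\|\zeta\|\le S,\qquad\frac{\Phi(y')}{\Phi(y)}\ge1+\ip{\zeta}{y'-y}+\mu\|y'-y\|^2.
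\end{equation}
Put $\Lambda=16S^2$, $\phi=\ln\Phi$ and
\begin{equation}\label{env}
g(x)=\min_{y\in Y}\Big\{\phi(y)+\frac\Lambda2\|x-y\|^2\Big\}.
\end{equation}
Then $g$ has a $3\Lambda$-Lipschitz gradient on $H$, and $g$ satisfies \eqref{sq} on $Y$ with modulus
$\mu/2$.
\end{lemma}
\begin{proof}
By \eqref{hyp}, $\phi$ is $S$-Lipschitz on $Y$, and
$\phi(y')-\phi(y)-\ip{\zeta}{y'-y}\ge-4S^2\|y'-y\|^2$. Indeed, if $S\|y'-y\|\le\frac12$, this follows from
$\ln(1+s)\ge s-s^2$ for $|s|\le\frac12$. Otherwise the left side is at least $-2S\|y'-y\|$, which suffices.
So $\phi+\frac\Lambda4\|\cdot\|^2$ is convex on $Y$, and the problem in \eqref{env} is strongly convex with
modulus $\Lambda/2$. Its solution $y(x)$ is therefore $2$-Lipschitz in $x$, and
$\nabla g(x)=\Lambda(x-y(x))$.

Let $x,x'\in Y$ with $g(x')\le g(x)$. Write $y=y(x)$, $w=x-y$, and define $y',w'$ likewise. Comparing $y$
with $x$ in \eqref{env} gives $\frac\Lambda2\|w\|^2\le S\|w\|$. Thus $\Lambda\|w\|^2\le\frac14$, and the same
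holds for $w'$. On this ball the function $E(w)=e^{-\Lambda\|w\|^2/2}$ is at most $1$, and its Hessian is at
most $-\frac34e^{-1/8}\Lambda I\preceq-\frac\Lambda2I$. Hence
\[
\frac{\Phi(y')}{\Phi(y)}\le\frac{E(w')}{E(w)}\le1-\Lambda\ip{w}{w'-w}-\frac\Lambda4\|w'-w\|^2.
\]
By optimality, $\Lambda w-\zeta\in N_Y(y)$ for some $\zeta\in\partial\Phi(y)/\Phi(y)$. So by \eqref{hyp} the
left side is at least $1+\Lambda\ip{w}{y'-y}+\mu\|y'-y\|^2$. It follows that
\[
\ip{\nabla g(x)}{x-x'}\ge\mu\|y'-y\|^2+\frac\Lambda4\|w'-w\|^2\ge\frac\mu2\|x-x'\|^2.\qedhere
\]
\end{proof}

\subsection{A chain of window averages}
Let $N$ be a multiple of $4$ that exceeds a sufficiently large absolute constant. Let $H=\R^V$ with
$N<|V|<\infty$. Choose a list of $N$ distinct coordinates, called the \emph{chain}, and denote the
corresponding entries of $y\in H$ by $y_1,\dots,y_N$. Norms always involve all coordinates. Let $c$ be equal
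to $5$ on the chain and to $0$ elsewhere. Put $\beta=N^{-1/3}$, $\rho=1/(8\sqrt N)$ and
\begin{align*}
\Omega&=\{y\in H:\ y_1\ge y_2\ge\dots\ge y_N\ge0\},\\
Y&=\{y\in H:\ \|y\|\le12\sqrt N,\ \ y_i\ge-\rho\text{ for all }i,\ \ y_{i'}\le y_i+2\rho\text{ for all }i<i'\}.
\end{align*}
For $0\le j<t\le N$, let $\bar y_{j,t}$ be the mean of $y_{j+1},\dots,y_t$, and define
\begin{gather*}
u_{j,t}(y)=1+\sqrt{\frac{t-j}{N}}-\bar y_{j,t}+\frac{\|y\|^2}{144N},\\
\phi_{\rm in}(y)=\beta\Big(\frac{\|y-c\|^2}{2400}-\frac N2\Big),\qquad
\phi_{\rm out}(y)=\beta\big(\|y\|^2-50N\big),\\
\Phi=\max\Big\{e^{\phi_{\rm in}},\ e^{\phi_{\rm out}},\ \max_{j<t}e^{-\beta t}u_{j,t}\Big\},\qquad
\phi=\ln\Phi.
\end{gather*}
The function $\Phi$ is positive and convex. A piece is \emph{active} at $y$ if it attains the maximum. On
$Y$ we have $\|y-c\|\le17\sqrt N$, and so
\begin{equation}\label{range}
u_{j,t}\le4,\qquad-\tfrac12\beta N\le\phi_{\rm in}\le-\tfrac38\beta N.
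\end{equation}
In particular, no piece with $t>3N/4$ is active on $Y$.

The next lemma is the place where the order constraints are used. They keep every active $u_{j,t}$ away
from zero, where its logarithm would be steep.

\begin{lemma}\label{slope}
Condition \eqref{hyp} holds with $S=24\beta\sqrt N$ and $\mu=1/(576N)$.
\end{lemma}
\begin{proof}
Both inequalities are preserved by convex combinations of $\zeta$. So it suffices to treat the gradient of
the logarithm of one active piece. For $e^{\phi_{\rm in}}$ and $e^{\phi_{\rm out}}$ the bound on
$\|\zeta\|$ is immediate, and the second inequality follows from $e^s\ge1+s$ and $\beta/2400\ge\mu$.

Let $(j,t)$ be active at $y\in Y$, and put $m=t-j$. The second inequality holds because $u_{j,t}$ is a
quadratic with leading term $\|y\|^2/(144N)$ and $0<u_{j,t}(y)\le4$. Since $t<N$, we can compare with the
piece $(j,t+1)$. As $y_{t+1}\le\bar y_{j,t}+2\rho$,
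\[
u_{j,t+1}-u_{j,t}=\frac{\sqrt{m+1}-\sqrt m}{\sqrt N}+\frac{\bar y_{j,t}-y_{t+1}}{m+1}
\ge\frac{0.4}{\sqrt{mN}}-\frac{\rho}{\sqrt m}\ge\frac1{4\sqrt{mN}}.
\]
Activity gives $u_{j,t+1}-u_{j,t}\le(e^\beta-1)u_{j,t}\le2\beta u_{j,t}$. Hence
$u_{j,t}\ge1/(8\beta\sqrt{mN})$. Since $\|\nabla u_{j,t}\|\le2/\sqrt m$ on $Y$, we obtain
$\|\zeta\|\le16\beta\sqrt N$.
\end{proof}

From now on $g$ is given by \eqref{env}, with $\Lambda=16S^2=9216/\beta$. We show that a call reveals at
most one new coordinate of the chain.

\begin{lemma}\label{chain}
Let $0\le k<N/4$. Suppose that two chains have the same first $k+1$ coordinates, and that $x\in H$ satisfies
$|x_i|<\rho$ for all $i>k$ along both chains. Then the two functions $g$ have the same value at $x$.
\end{lemma}
\begin{proof}
Put $s_0=\rho+2/\Lambda$, and note that $s_0+\rho<\beta/2$. If $y\in Y$ and $y_{k+1}\le\frac12$, then
\begin{equation}\label{half}
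u_{k,k+1}(y)\ge\tfrac12\quad\text{and}\quad e^{\phi_{\rm in}}\text{ is not active at }y.
\end{equation}
The second statement follows from \eqref{range} and $k+1\le N/4$.

\emph{Claim 1. If $y\in Y$ and $y_{k+1}\le s_0$, then only $e^{\phi_{\rm out}}$ and pieces with $t\le k+1$
can be active at $y$.} In view of \eqref{half}, suppose that $(j,t)$ is active with $t\ge k+2$. Put $m=t-j$
and $q=\|y\|^2/(144N)$. Then
\[
u_{j,t}\ge(1+\beta)u_{k,k+1}\ge1+N^{-1/2}-s_0+q+\beta/2>1+N^{-1/2}+\rho+q.
\]
This excludes $m=1$, and it gives $u_{j,t}\ge1$ and $\bar y_{j,t}\le\sqrt{m/N}$. Consequently
\[
u_{j,t}-u_{j,t-1}=\frac{\sqrt m-\sqrt{m-1}}{\sqrt N}+\frac{\bar y_{j,t}-y_t}{m-1}\le\frac3{\sqrt N}.
\]
But activity requires $u_{j,t}-u_{j,t-1}\ge(1-e^{-\beta})u_{j,t}\ge\beta/2$, which is impossible for large $N$.

\emph{Claim 2. The minimizer $y$ in \eqref{env} satisfies $y_{k+1}\le s_0$.} Let $s=\max_{i>k}y_i$, and
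assume $s>\rho$. Let $\mathbf 1_I$ be the indicator vector of $I=\{i>k:y_i=s\}$. Then
$y-\theta\mathbf 1_I\in Y$ for small $\theta>0$. By optimality, the directional derivative of $\phi$ satisfies
\[
\phi'(y;-\mathbf 1_I)\ge\Lambda\ip{y-x}{\mathbf 1_I}\ge\Lambda|I|(s-\rho).
\]
The left side is at most $S\sqrt{|I|}$, so $s\le\rho+S/\Lambda\le\frac12$. Thus \eqref{half} applies, and
every active piece with $t>k$ has $u_{j,t}\ge\frac12$. In the direction $-\mathbf 1_I$ the norm of $y$
decreases. The mean $\bar y_{j,t}$ is constant if $t\le k$, and decreases at rate at most $1$ otherwise.
Hence $\phi'(y;-\mathbf 1_I)\le2$, and $s\le s_0$.

Now let $y=(y',y'')$ be the minimizer for the first chain, where $y'$ consists of the $k+1$ common
coordinates. Split $x=(x',x'')$ in the same way. Let $\hat y''$ be the projection of $x''$ onto the ball with
centre $0$ and radius $\|y''\|$, and put $\hat y=(y',\hat y'')$. Then $\|\hat y\|\le\|y\|$ and
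$\|x-\hat y\|\le\|x-y\|$. Since $\hat y''=\theta x''$ with $\theta\in[0,1]$, the entries of $\hat y$ beyond
position $k+1$ of the second chain lie in $(-\rho,\rho)$. So $\hat y$ belongs to the set $Y$ of the second
chain, and Claim 1 applies to it by Claim 2.

The pieces allowed by Claim 1 are the same for both chains. They depend only on $y'$ and, in a nondecreasing
way, on the norm. So the second function $\Phi$ at $\hat y$ is at most the first function $\Phi$ at $y$. Hence
the second value $g(x)$ is at most the first. Symmetry gives equality.
\end{proof}

To obtain the factor $\ln(1/\varepsilon)$, we modify $g$ so that smaller copies of it can be placed inside it.

\begin{lemma}\label{block}
There are a number $A\in(0,\beta]$, independent of the chain, and a function $W:H\to\R$ with the following
properties.

\noindent{\rm(i)} $W=Q_0:=A\|x-c\|^2-\beta N/2$ for $\|x-c\|\le\sqrt N/4$, and
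$W=Q_\infty:=A\|x\|^2+50\beta N$ for $\|x\|\ge10\sqrt N$.

\noindent{\rm(ii)} $\nabla W$ is Lipschitz on $H$ with constant $O(N^{1/3})$.

\noindent{\rm(iii)} $W$ satisfies \eqref{sq} on $\Omega$ with modulus $1/(1152N)$.

\noindent{\rm(iv)} Let $w_0<w_\infty$ be the values of $W$ on the two spheres in {\rm(i)}, and let
$x\in\Omega$. If $\|x-c\|>\sqrt N/4$, then $W(x)>w_0$. If $\|x\|\le10\sqrt N$, then $W(x)\le w_\infty$.

\noindent{\rm(v)} Lemma~\ref{chain} holds with $W$ in place of $g$.
\end{lemma}
\begin{proof}
Replace $\phi$ by $\phi_{\rm in}$ or $\phi_{\rm out}$, and $Y$ by $H$, in \eqref{env}. This gives the
quadratics $Q_0$ and $Q_1=A_1\|x\|^2-50\beta N$, where $A=(2400/\beta+2/\Lambda)^{-1}$ and
$A_1=(1/\beta+2/\Lambda)^{-1}$. Thus $g\ge Q_0$, $g\ge Q_1$, and $\mu/2\le A\le A_1\le\beta$.

Let $y\in\Omega$ and $\|y-c\|\le\sqrt N/2$. Then $y_i\ge4$ for $i\le3N/4$, since otherwise the last $N/4$
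entries would all be below $4$. So $u_{j,t}(y)<0$ for $t\le3N/4$. Also $\phi_{\rm out}(y)<-\beta N$. Hence
$\phi(y)=\phi_{\rm in}(y)$. The minimizer that defines $Q_0(x)$ lies on the segment $[c,x]$. Therefore
$g=Q_0$ on $\Omega\cap\{\|x-c\|\le\sqrt N/2\}$.

Similarly, $\phi=\phi_{\rm out}$ on $Y\cap\{\|y\|\ge8\sqrt N\}$ by \eqref{range}, and the minimizer that
defines $Q_1(x)$ is $x/(1+2\beta/\Lambda)$. Therefore $g=Q_1$ on
$\Omega\cap\{9\sqrt N\le\|x\|\le10\sqrt N\}$.

Let $\chi_0$ be a fixed smooth function of $\|x-c\|/\sqrt N$, equal to $1$ up to $\frac14$ and to $0$ from
$\frac12$ on. Let $\chi_\infty$ be a fixed smooth nondecreasing function of $\|x\|/\sqrt N$, equal to $0$ up
to $9$ and to $1$ from $10$ on. Define
\[
W=\chi_0Q_0+\chi_\infty Q_\infty+(1-\chi_0-\chi_\infty)g.
\]
Property (i) is clear. For $x$ as in Lemma~\ref{chain}, we have $\chi_0(x)=0$ for both chains, which gives (v).

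For (ii), note that $c$ minimizes $g$ on $H$ and $g(c)=-\beta N/2$. So on the ball of radius $10\sqrt N$ the
functions $g,Q_0,Q_\infty$ are $O(\Lambda N)$, and their gradients are $O(\Lambda\sqrt N)$ and
$O(\Lambda)$-Lipschitz. The first and second derivatives of the cutoffs are $O(N^{-1/2})$ and $O(N^{-1})$.
The product rule gives the constant $O(\Lambda)=O(N^{1/3})$.

On $\Omega\cap\{\|x\|\le9\sqrt N\}$ we have $W=g$. On $\Omega\cap\{\|x\|\ge9\sqrt N\}$ we have
$W=\psi(\|x\|)$ with $\psi'(r)\ge2Ar$, because $A_1\ge A$ and $Q_\infty\ge Q_1$ for $\|x\|\le10\sqrt N$.
Moreover,
\begin{equation}\label{inside}
W(x)<\psi(9\sqrt N)\qquad\text{for }x\in\Omega\text{ with }\|x\|<9\sqrt N.
\end{equation}
Indeed, moving along a coordinate outside the chain shows that $x$ lies strictly between two points
$x_\pm\in\Omega$ of norm $9\sqrt N$. If $g(x)\ge g(x_\pm)$, Lemma~\ref{smooth} gives
$\ip{\nabla g(x)}{x-x_\pm}>0$ for both signs, which is impossible. Property (iv) follows from
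\eqref{inside}, the monotonicity of $\psi$, the bound $g\ge Q_0$, and $w_0<0<\psi(9\sqrt N)$.

Finally, let $x,x'\in\Omega$ and $W(x')\le W(x)$. If $\|x\|<9\sqrt N$, then $\|x'\|<9\sqrt N$ by
\eqref{inside}, and Lemma~\ref{smooth} applies. If $\|x\|\ge9\sqrt N$, then $\|x'\|\le\|x\|$, and
$\ip{\nabla W(x)}{x-x'}\ge2A\ip{x}{x-x'}\ge A\|x-x'\|^2$. This proves (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{theo3}}
\emph{The feasible set.} The number $N$ will be chosen below. Put $M=\lfloor4n/N\rfloor+1$,
$\vartheta=1/40$, $\rho_0=\rho\vartheta^M$ and $d=\lceil1000(n+1)N/\rho_0^2\rceil$. Let $V$ be the set of
words of lengths $1,\dots,MN$ in an alphabet of $d$ letters. Let $H=\R^V$ and
\[
C=\{x\in H:\ x\ge0,\ \ x_{v'}\le x_v\text{ whenever }v\text{ is a prefix of }v'\}.
\]
Fix a word $P$ of length $MN$. For $0\le s<M$, use its prefixes of lengths $sN+1,\dots,sN+N$ as a chain. Let
$W_s$, $\Omega_s$ and $c^{(s)}$ be the corresponding objects of Lemma~\ref{block}. For $0\le s\le M$ put
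$c_s=\sum_{i<s}\vartheta^ic^{(i)}$, and let $B_s$ be the closed ball with centre $c_s$ and radius
$10\sqrt N\vartheta^s$. The map $x\mapsto\vartheta^{-s}(x-c_s)$ sends $C$ into $\Omega_s$. It sends $B_s$ and
$B_{s+1}$ onto the outer and the inner ball of Lemma~\ref{block}(i). In particular, the balls are nested. Define
\[
h^s(x)=A\|x\|^2+\sum_{i=0}^{s}\vartheta^{2i}(W_i-Q_\infty)\big(\vartheta^{-i}(x-c_i)\big),\qquad
h_P=h^{M-1}.
\]

\emph{The assumptions.} The $i$th summand vanishes, with its gradient, outside the interior of $B_i$. By
induction and Lemma~\ref{block}(i),
\begin{equation}\label{shell}
h^s(x)=\vartheta^{2s}W_s\big(\vartheta^{-s}(x-c_s)\big)+\text{const}\quad\text{on }B_s\quad
(\text{on }H\text{ if }s=0),
\end{equation}
and $h^s=A\|x-c_{s+1}\|^2+\text{const}$ on $B_{s+1}$. Let $s(x)$ be the largest $s\le M-1$ with $x\in B_s$,
and $s(x)=0$ if there is none. Then $h_P$ and $h^{s(x)}$ have the same value and gradient at $x$. The spheres
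$\partial B_s$ cut any segment into finitely many parts. So $\nabla h_P$ is Lipschitz with the constant of
Lemma~\ref{block}(ii).

For $s\ge1$ let $t_s$ be the constant value of $h^{s-1}$ on $\partial B_s$. By \eqref{shell} and
Lemma~\ref{block}(iv), the numbers $t_s$ decrease. For the same reason, a point $x\in C$ with $s(x)=s$
satisfies $h_P(x)\le t_s$ if $s\ge1$, and $h_P(x)>t_{s+1}$ if $s<M-1$.

Let $x,x'\in C$ with $h_P(x')\le h_P(x)$, and put $s=s(x)$. By the last paragraph, $s(x')\ge s$. If
$s(x')=s$, then $h^s(x')\le h^s(x)$. If $s(x')>s$, then $h^s(x')\le t_{s+1}<h^s(x)$. In both cases
\eqref{shell} and Lemma~\ref{block}(iii) give \eqref{sq} for $h_P$ with modulus $1/(1152N)$.

By Lemma~\ref{converse}, $h_P$ satisfies (A1) and (A2) with constants whose ratio is at most $C_0N^{4/3}$,
where $C_0$ is absolute. Let $N$ be the largest multiple of $4$ with $C_0N^{4/3}\le\kappa$. For suitable
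$\kappa_*$ and $c_*$, this $N$ is large enough and $N/4\ge c_*\kappa^{3/4}$. The function $1152N\gamma\,h_P$
then satisfies (A1) and (A2) with the given $L$ and $\gamma$. The constant factor plays no role below. Since
$c_M\in C$ and $\nabla h_P(c_M)=0$, the solution is $x^*=c_M$, and $0<\|x^*\|\le6\sqrt N$.

\emph{The information gained by calls.} Consider first a deterministic method, and choose $P$ uniformly at
random. We may assume that the method makes exactly $n$ calls, at $x^0,\dots,x^{n-1}$. Denote its output by
$x^n$. For $0\le i\le n$ write $i=sN/4+k$ with $0\le k<N/4$, and put $k_i=sN+k$. The numbers $k_i$ increase
strictly. Call a point $x$ \emph{$i$-harmless} for $P$ if $\|x\|>10\sqrt N$, or if $|x_v|<\rho_0$ for all
prefixes $v$ of $P$ of length greater than $k_i$.

Suppose that $P$ and $P'$ share their first $k_i+1$ letters, and that $x$ is $i$-harmless for both. We claim
that $h_P(x)=h_{P'}(x)$. If $\|x\|>10\sqrt N$, both values equal $A\|x\|^2$. Otherwise we compare the summands.
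Those of index less than $s$ are identical. Those of index $s$ agree by Lemma~\ref{block}(v). Those of larger
index vanish, because at least $3N/4$ entries of $x$ differ from the corresponding entries $5\vartheta^s$ of
$c_{s+1}$ by more than $4\vartheta^s$, so that $x\notin B_{s+1}$. Harmlessness is an open condition, so the
gradients at $x$ agree as well.

Fix $i$ and the first $k_i$ letters of $P$. By induction on the calls, all such words $P$ for which $x^j$ is
$j$-harmless for every $j<i$ produce the same answers. They therefore lead to the same point $x^i$. If
$\|x^i\|\le10\sqrt N$, at most $100N/\rho_0^2$ entries of this point have absolute value at least $\rho_0$.
Given the first $k_i$ letters, any longer word is a prefix of $P$ with probability at most $1/d$. So the
probability that $i$ is the first index for which $x^i$ is not $i$-harmless is at most $100N/(\rho_0^2d)$. By
the choice of $d$, the output is $n$-harmless with probability at least $9/10$.

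In that event, either $\|x^n\|>10\sqrt N$ and $\|x^n-x^*\|\ge4\sqrt N$, or
\[
\|x^n-x^*\|\ge4\vartheta^{M-1}\sqrt{3N/4}\ge3\vartheta^{M-1}\sqrt N.
\]
In both cases $\|x^n-x^*\|\ge\frac12\vartheta^{M-1}\|x^*\|$, and $M-1\le\lfloor n/(c_*\kappa^{3/4})\rfloor$.
For a randomized method, condition on its random input and average. Some fixed word $P$ then gives this bound
with probability at least $9/10$.

Finally, relative accuracy $\varepsilon<1/2$ with probability at least $1/2$ forces
$\lfloor n/(c_*\kappa^{3/4})\rfloor\ge\max\{1,\log_{40}(1/(2\varepsilon))\}$. This is the last assertion of the
theorem.\qed

\begin{remark}
For differentiable $h$, condition \eqref{sq} is equivalent to strong quasiconvexity on $C$ with modulus
$2\gamma$; see \cite[Theorem 3]{LMV2024}. It implies (A2) by Lemma~\ref{converse}, and the functions $h_P$
satisfy it. So Theorems~\ref{theo1}--\ref{theo3} also hold for the minimization over $C$ of a function that
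satisfies (A1) and is strongly quasiconvex on $C$.
\end{remark}

\section{Conclusions}
For variational inequalities whose operator is a Lipschitz gradient and is strongly pseudomonotone on the
feasible set, the worst-case number of calls is $\kappa^{3/4}\ln(1/\varepsilon)$ for large $\kappa$, up to
powers of $\ln\kappa$. An anchored inertial algorithm attains this order, and it loses only logarithmic
factors when the constants are unknown. Randomization does not improve the exponent. The lower bound uses a
particular cone of very high dimension, and it does not exclude faster methods on special feasible sets. We
have not tried to optimize the logarithmic factors. We also leave open whether the same rate can be reached
without values of $h$, and whether it extends to Lipschitz-type bifunctions that are nonlinear in their second
argument.

\end{document}
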